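# Seeding a Technology That May Be Barely Viral

Claude

*Autonomous unpublished manuscript*

## Abstract

A startup seeds a product in a sparse random network with $n$ agents of finitely many types. It gains from adoption if the product is viral and loses otherwise. For two possible qualities, Gao (2025) obtains a logarithmic number of seeds. I allow any prior on a compact set of irreducible diffusion kernels. If the weight on bad outcomes is below an explicit cutoff, the optimal number of seeds is linear in $n$. Above the cutoff, its order lies between $\log n$ and $n^{1/3}$. It is then logarithmic exactly when viral products are bounded away from the critical threshold, and every exponent in $(0,1/3]$ occurs for some prior. Still above the cutoff, for regular priors that meet the threshold at a single kernel, I find the leading constant and show that, barring ties, every optimal seed set in a large network consists of one type. With two viral states away from the threshold, it can instead be optimal to split seeds between types.

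## 1 Introduction

Some products are handed to a few dozen testers, some to thousands, and some to an entire market at once. Gao (2025) explains small launches as a hedge: a good product spreads from a few seeds, while a bad one disappoints only the people near them. In that model the startup knows that its product has one of two qualities. It should seed $\Theta(\log n)$ agents, and it loses only a bounded amount by taking them all from one type. A founder who cannot tell a hit from a flop, however, can rarely rule out everything in between. How should she launch a product that may be only just good enough to spread?

I answer this question by replacing the two qualities with an arbitrary prior on a compact set of irreducible kernels. A product at distance $\varepsilon$ above the viral threshold can reach about $\varepsilon n$ people, but needs about $1/\varepsilon$ seeds to take off. Clear hits are secured by the first few seeds, so the marginal seed is aimed at marginal products. This has three consequences.

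First, an explicit cutoff $\lambda_c$ for the weight on bad outcomes separates mass launches from contained ones. Below it, a positive fraction of agents is seeded. Above it, $O(n^{1/3})$ agents are seeded, whatever the prior. Above the cutoff, the logarithmic rule holds if and only if good products are bounded away from the threshold. Gao suggests in a footnote that richer beliefs leave the qualitative picture intact, but they need not. In an Erdős–Rényi network with mean degree uniform on $[1/2,3/2]$ and weight $\lambda>1$ on bad outcomes, the optimal number of seeds is

$$(1+o(1))\left(\frac{3n}{(\lambda-1)\log n}\right)^{1/3}.\tag{1}$$

Second, the case for a niche launch can become stronger. Above the cutoff, if the prior meets the threshold regularly at a single kernel, then using one type is *exactly* optimal in all large networks, barring ties. The best type has the lowest marginal cost per unit of eigenvector centrality at the threshold.

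Third, above the cutoff and for priors bounded away from the threshold, the mix of seeds solves a linear program. With one good state this recovers Gao's conclusions. With two, the solution may use several types.

**Related Literature.** The closest paper is Gao (2025), from which I take the objective, the comparison of marginal benefits and costs, and a rounding argument. Sadler (2025) ranks types by a seed multiplier in a fitted random graph model and seeds the best one. Akbarpour, Malladi and Saberi (2023) compare additional random seeds with network information. Iyer and Adamic (2019) give a different reason why large launches can backfire.

The scale $n^{1/3}$ is familiar from nearly critical epidemics (Martin-Löf, 1998). Janson, Luczak, Windridge and House (2017) find the probability and size of barely supercritical outbreaks on graphs with given degrees. Expected component sizes are studied by Janson and Riordan (2012) for inhomogeneous graphs with a fixed limiting kernel, and by Janson and Warnke (2018) for nearly critical Erdős–Rényi graphs. These papers do not optimize over seeds. Averaging over a prior requires estimates of the expected value of one more seed that are uniform across the phase transition and precise enough to compare types. I derive them from classical tools: branching process couplings (Norros and Reittu, 2006; Bollobás, Janson and Riordan, 2007), the final-size martingale of epidemic theory (Picard and Lefèvre, 1990), and martingale bounds on component sizes in the spirit of Nachmias and Peres (2010).

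## 2 Model

There are $n$ agents and $d$ types, with $n_i=\mu_in+O(1)$ agents of type $i$ and $\mu_i>0$. A state is a kernel $\kappa$ in a fixed compact set $\mathcal K$ of symmetric, nonnegative, irreducible $d\times d$ matrices (positive numbers if $d=1$). In state $\kappa$, agents of types $i$ and $j$ are linked independently with probability $\kappa_{ij}/n$. Let $T_{ij}=\kappa_{ij}\mu_j$, and write the largest eigenvalue of $T$ as $1+\varepsilon$. The product is *good* if $\varepsilon>0$ and *bad* otherwise.

The designer chooses $s_i\in\{0,\dots,n_i\}$ seeds of each type without seeing the state or the network. An agent adopts if her component contains a seed. Let $A(\kappa,s)$ be expected adoption. Beliefs are probability measures $\pi^G$ on good states and $\pi^B$ on bad states, independent of $n$. For any function $f$ of the state, write $f^X=\int f\,d\pi^X$. The designer maximizes

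$$U(s)=A^G(s)-\lambda A^B(s),$$

where the fixed weight $\lambda>0$ includes the prior odds of a bad product. Let $s^*$ denote any maximizer. Gao's two-state setting corresponds to point masses $\pi^G$ and $\pi^B$.

For vectors, $|\cdot|$ is the $\ell^1$ norm, $\bar u=\sum_i\mu_iu_i$, $e_i$ is a unit vector, and products and exponentials are coordinatewise. Write $\varepsilon_\pm=\max(\pm\varepsilon,0)$. The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $n$, $\kappa$ or $s$. Throughout, $n$ is large.

Let $\mathcal X_i$ be the Poisson branching process with mean matrix $T$ and a root of type $i$. Define

$$y_i=P(|\mathcal X_i|=\infty),\qquad h_i=-\log(1-y_i),\qquad \chi_i=E\big[|\mathcal X_i|;\,|\mathcal X_i|<\infty\big].$$

It is standard that $h=Ty$, and that $y\ne0$ exactly when $\varepsilon>0$.

For $x\in[0,1]^d$, mark each individual of type $j$ independently with probability $x_j$, and let

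$$\Psi_x(z)=1-(1-x)e^{-Tz}.$$

Iterating from $0$ shows that the smallest fixed point of $\Psi_x$ in $[0,1]^d$ is the vector of probabilities of containing a mark. Iterating from $1$ shows that the largest, $z(x)$, is the vector of probabilities of being infinite or containing a mark. The two coincide if $\varepsilon\le0$ or, by irreducibility, if $x\neq0$.

The share of adopters outside the giant component is $g(x)=\bar z(x)-\bar y$. Define

$$\lambda_c=\sup_{x\ne0}\frac{g^G(x)}{g^B(x)},\qquad M^X(\ell)=\int\frac{d\pi^X}{\max(|\varepsilon|,\ell)},\qquad M_n=M^B(n^{-1/3}).$$

Note that $1\lesssim M_n\le n^{1/3}$. By (5) below, $\lambda_c$ is finite exactly when $M^G(\ell)/M^B(\ell)$ is bounded on $(0,1]$.

## 3 Optimal Seeding

The first theorem says how many agents to seed.

**Theorem 1.** *For any priors $\pi^G,\pi^B$ on $\mathcal K$:*

1. *If $\lambda<\lambda_c$, then $|s^*|\asymp n$.*
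2. *If $\lambda>\lambda_c$, then $\log n\lesssim|s^*|\lesssim n^{1/3}$. In this case $|s^*|\asymp\log n$ if $\varepsilon$ is bounded away from zero under $\pi^G$, and $|s^*|/\log n\to\infty$ otherwise.*
3. *If $\lambda>\lambda_c$ and $\pi^G(\varepsilon\le t)\asymp t^\alpha$ as $t\downarrow0$ for some $\alpha>0$, then*
$$|s^*|\asymp(n/M_n)^{1/(\alpha+2)}.$$

The second says whom to seed. Define the net marginal cost of type $i$ by

$$\gamma_{n,i}=\lambda\int_{|\varepsilon|\ge n^{-1/3}}\chi_i\,d\pi^B-\int_{\varepsilon\ge n^{-1/3}}\chi_i\,d\pi^G.$$

**Theorem 2.** *Let $\lambda>\lambda_c$.*

1. *Suppose that some $\kappa_0\in\mathcal K$ with $\varepsilon(\kappa_0)=0$ satisfies $\|\kappa-\kappa_0\|\le C|\varepsilon|$ almost surely under both priors. Suppose also that $\pi^G(\varepsilon\le t)\sim pt^\alpha$ for some $p,\alpha>0$, and $\pi^B(|\varepsilon|\le t)=O(t)$, as $t\downarrow0$. Let $w$ be the positive eigenvector of the mean matrix $T_0$ of $\kappa_0$, scaled so that $\sum_i\mu_iw_i^3=2\sum_i\mu_iw_i^2$. Then the finite limits*
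$$I_i=\lim_{n\to\infty}\left(\frac{\gamma_{n,i}}{w_i}-\frac{\gamma_{n,1}}{w_1}\right)$$
*exist. For all large $n$, every optimum uses only types that minimize $I_i$. Moreover,*
$$w\cdot s^*\sim\left(\frac{\alpha\,\Gamma(\alpha+2)\,p\,\bar w\,n}{\min_i\gamma_{n,i}/w_i}\right)^{1/(\alpha+2)}.$$

2. *Suppose instead that $|\varepsilon|$ is bounded away from zero under both priors, so that $\gamma_n=\gamma$ for large $n$. Then $s^*$ minimizes*
$$\Phi_n(s)=\gamma\cdot s+n\int\bar y\,e^{-h\cdot s}\,d\pi^G$$
*over seed vectors to within $o(1)$. Every limit point of $s^*/\log n$ solves*
$$\min\{\gamma\cdot u:\ u\ge0,\ h(\kappa)\cdot u\ge1\text{ for all }\kappa\in\operatorname{supp}\pi^G\}.\tag{2}$$
*If $\pi^G$ is a point mass and $j$ minimizes $\gamma_j/h_j$, then restricting seeds to type $j$ loses at most $\gamma_j+o(1)$.*

I first illustrate the theorems. I then estimate the value of one more seed and the value of a large seed set, and combine these estimates to prove both results.

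### 3.1 Examples

Consider an Erdős–Rényi network, so $d=1$ and $\kappa=1+\varepsilon$. Informally, seed number $s$ matters in states with $\varepsilon\approx1/s$. These have probability about $s^{-\alpha}$. In each, the seed ignites about $n/s$ adoptions with probability about $1/s$. Equating the benefit $ns^{-\alpha-2}$ with the cost $M_n$ gives the rate in Theorem 1.

**All exponents occur.** Let $|\varepsilon|$ have distribution function $(2t)^\alpha$ on $(0,1/2]$ under both priors. Then $M^G=M^B$, so $\lambda_c<\infty$. For $\lambda>\lambda_c$, Theorem 1 gives:

| Prior | Order of $M_n$ | Order of $s^*$ |
|---|---|---|
| $\alpha>1$ | $1$ | $n^{1/(\alpha+2)}$ |
| $\alpha=1$ | $\log n$ | $(n/\log n)^{1/3}$ |
| $\alpha<1$ | $n^{(1-\alpha)/3}$ | $n^{1/3}$ |

**The uniform prior.** Take $\alpha=1$. For $x<1$, the fixed point equation reads

$$(e^h-\kappa)g+\sum_{k\ge2}\frac{(e^hg)^k}{k}=-\log(1-x).$$

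In good states $\kappa=h/(1-e^{-h})$, so $\sinh h\ge h$ gives $e^h-\kappa\ge\varepsilon$. In bad states $h=0$. Comparing coefficients, $g$ is no larger at $1+|\varepsilon|$ than at $1-|\varepsilon|$, so $\lambda_c\le1$.

Here $w=p=2$ and $\chi=1/(e^h-\kappa)\sim1/|\varepsilon|$. Thus $\gamma_n\sim\frac23(\lambda-1)\log n$ for $\lambda>1$, and Theorem 2 gives (1). With seven billion agents and $\lambda=2$, the leading term is about 975 seeds. Gao's two-state calibration for the same population gives about 80.

**The cutoff matters with two states.** Taking $x=1$ shows that $\lambda_c\ge1-y^G$. So if $\lambda<1-y^G$, the optimum is linear. This can happen even though the net marginal cost $\lambda/(1-\kappa^B)-\chi^G$ is positive, as it is when $\kappa^B$ is close to one. Gao's theorem therefore needs a condition on $\lambda$.

**Two good states can require two types.** Take two equally large types. Let the good mean matrices be $\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$ with equal probability, and let the bad one have all entries $1/4$. Then $\lambda_c<\infty$ and $\gamma_1=\gamma_2$. The constraints in (2) are $h_1u_1+h_2u_2\ge1$ and $h_2u_1+h_1u_2\ge1$, with $h_1>h_2$. For $\lambda>\lambda_c$ the unique solution has $u_1=u_2$, so asymptotically half the seeds go to each type.

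### 3.2 Branching Processes and Exploration

Let $F(z)=z-1+e^{-Tz}$ and $\hat T=\operatorname{diag}(1-y)T$. The next lemma holds on any compact set of irreducible kernels. It therefore also covers the multiples $t\kappa$ with $t$ in a compact subset of $(0,\infty)$.

**Lemma 1.**

*(a) If $\varepsilon>0$, then $y_i\asymp h_i\asymp\varepsilon$ and $1-y_i\asymp1$.*

*(b) For $z\in[0,1]^d$, $\ |F(z)|\gtrsim|z|\,(|z-y|+\varepsilon_-)$.*

*(c) If $\varepsilon\ne0$, then $\chi_i\asymp|\varepsilon|^{-1}$ and $E[|\mathcal X_i|^2;|\mathcal X_i|<\infty]\lesssim|\varepsilon|^{-3}$. For $0\le\tau\le c|\varepsilon|$, replacing $T$ by $(1\pm\tau)T$ changes $y$ by $O(\tau)$ and $\chi$ by $O(\tau/\varepsilon^2)$.*

*(d) For $x\ne0$,*
$$g(x)\asymp\frac{|x|}{|\varepsilon|+\sqrt{|x|}}.$$
*If also $\varepsilon\ne0$, then $g(x)=(1+O(|x|/\varepsilon^2))\sum_i\mu_i\chi_ix_i$.*

*Proof.* By compactness, the entries of $(I+T)^{d-1}$ and of the normalized Perron vectors of $T$ are bounded below. If $|F(z)|\le\eta|z|$, then $Tz\lesssim z+\eta|z|\mathbf 1$. Iterating gives

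$$|z|\mathbf 1\lesssim(I+T)^{d-1}z\lesssim z+\eta|z|\mathbf 1.$$

Hence there is a constant $\eta_0>0$ such that

$$|F(z)|\le\eta_0|z|\quad\Longrightarrow\quad z_i\asymp|z|\text{ for all }i.\tag{3}$$

(a) By (3), $y_i\asymp|y|$. Since $h=Ty$ is bounded, $1-y_i\asymp1$ and $h_i-y_i\asymp y_i^2$. Pairing $h-y=(T-I)y$ with the left Perron vector gives $|y|^2\asymp\varepsilon|y|$.

(b) The factor $|z-y|+\varepsilon_-$ is bounded, so by (3) we may assume $z_i\asymp|z|$ for all $i$.

If $\varepsilon\le0$, let $v$ be the right Perron vector and let $i$ maximize $z_i/v_i$. Then $(Tz)_i\le(1+\varepsilon)z_i$, so $F_i(z)\ge\max(|\varepsilon|z_i,z_i^2/3)$.

If $\varepsilon>0$, choose $i$ so that $r=z_i/y_i$ is farthest from $1$. Put

$$\phi(r)=r(1-e^{-h_i})-(1-e^{-rh_i}).$$

If $r\ge1$, then $z\le ry$ and $F_i(z)\ge\phi(r)\ge0$. If $r<1$, then $z\ge ry$ and $F_i(z)\le\phi(r)\le0$. Now $\phi(0)=\phi(1)=0$, and $\phi''\asymp h_i^2$ on $[0,\max(1,r)]$ because $rh_i\lesssim1$. So

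$$|\phi(r)|\asymp r|r-1|y_i^2\asymp|z|\,|z-y|.$$

(c) If $\varepsilon>0$, then $((I-\hat T)y)_i=1-e^{-h_i}(1+h_i)\asymp\varepsilon y_i$. If $\varepsilon<0$, then $(I-\hat T)v=|\varepsilon|v$. In both cases the Neumann series converges, and $(I-\hat T)^{-1}\mathbf 1$ has entries $\asymp1/|\varepsilon|$.

Conditioned on extinction, $\mathcal X_i$ is a Poisson branching process with mean matrix $\tilde T=T\operatorname{diag}(1-y)$. This matrix is conjugate to $\hat T$ by $\operatorname{diag}(1-y)$. The vectors of first and second moments of its total size satisfy $q_1=\mathbf 1+\tilde Tq_1$ and $q_2=q_1^2+\tilde Tq_2$. This gives both moment estimates, and also

$$\chi=(1-y)(\mathbf 1+T\chi)=(I-\hat T)^{-1}(1-y).\tag{4}$$

The perturbed survival vectors $y^\pm$ vanish if $\varepsilon<0$. If $\varepsilon>0$, they are nonzero and satisfy $|F(y^\pm)|\lesssim\tau|y^\pm|$, so (b) gives $|y^\pm-y|\lesssim\tau$. Thus $\hat T$ changes by $O(\tau)$, and the resolvent identity applied to (4) bounds the change in $\chi$.

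(d) Let $f=z(x)-y\ge0$, so $|f|\asymp g$. We have

$$x(1-y)e^{-Tf}=F(y+f)=(I-\hat T)f+O(|f|^2).$$

By (a) and (b), $g(g+|\varepsilon|)\lesssim|x|$, which is the upper bound.

For $\varepsilon\ne0$, let $u_i=\mu_i\chi_i/(1-y_i)$. Symmetry of $\kappa$ and (4) give $u^\top(I-\hat T)=\mu^\top$. Pairing the last display with $u$ gives

$$\sum_i\mu_i\chi_ix_ie^{-(Tf)_i}=g+O(g^2/|\varepsilon|).$$

Hence $|x|\lesssim g(g+|\varepsilon|)$, which is the lower bound. Inserting $g\lesssim|x|/|\varepsilon|$ gives the expansion. At $\varepsilon=0$, the lower bound follows from monotonicity by applying it to $tT$ and letting $t\uparrow1$. ∎

Two consequences of (d) will be used repeatedly:

$$g^X(x)\asymp|x|\,M^X\big(\sqrt{|x|}\big),\qquad g(x')\lesssim(r+\sqrt r)\,g(x)\ \text{ if }|x'|\le r|x|.\tag{5}$$

Now consider the network with $m_j\asymp n$ agents of type $j$. Put $a_{ij}=-\log(1-\kappa_{ij}/n)$ and $T'_{ij}=a_{ij}m_j$. Start from a set with $r_j$ agents of type $j$, and process discovered agents one at a time by revealing their undiscovered neighbors. Let $Z$ be the vector of type counts eventually reached, and let $\zeta_j=Z_j/m_j$.

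**Coupling.** To process an agent of type $i$, draw a $\operatorname{Poisson}(T'_{ij})$ number of children of each type $j$. Give them independent uniform labels among the agents of that type, and discard repeated labels. This reproduces the correct edge probabilities. The component of one agent is therefore a pruned branching process with mean matrix $T'$.

While fewer than $k$ labels have been used, a child of type $j$ is kept with probability at least $1-k/m_j$. So, up to size $k$, the component stochastically dominates the process with mean matrix $(a_{ij}(m_j-k))$.

**Martingale.** After $t$ steps, let $N(t)$ count undiscovered agents by type and let $W(t)$ count processed agents. When an agent of type $i$ is processed, each undiscovered agent of type $j$ stays undiscovered with probability $e^{-a_{ij}}$. Hence $Y(t)=N(t)e^{aW(t)}$ is a martingale, which stops at time $|Z|$. Its increments are bounded multiples of centered binomials whose means are bounded, so their conditional sixth moments are bounded.

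Let $\xi=Y(|Z|)-Y(0)$ and $R=1+|\xi|$. At the end $W=Z$ and $N=m-Z$, so

$$\zeta_j=1-\Big(1-\frac{r_j-\xi_j}{m_j}\Big)e^{-(T'\zeta)_j},\qquad ER^2\lesssim1+E|Z|.\tag{6}$$

Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that martingale differences $d_t$ satisfy

$$E\Big|\sum_t d_t\Big|^6\lesssim E\Big(\sum_t E[d_t^2\mid\mathcal F_{t-1}]\Big)^3+\sum_t E|d_t|^6.$$

Applying it to the first $k$ steps, with a nonempty starting set, gives

$$E[R^6;\,|Z|\le k]\lesssim E\min(|Z|,k)^3.\tag{7}$$

### 3.3 The Value of One More Seed

Let $\Delta_i(s)=A(\kappa,s+e_i)-A(\kappa,s)$. This is the expected size of the component of an unseeded agent of type $i$, counted only if that component contains no seed. It is therefore nonincreasing in $s$. For a sufficiently small constant $c_0>0$, put

$$b=\max(|\varepsilon|,n^{-1/3}),\quad \omega=|\varepsilon|n^{1/3},\quad Q=n\varepsilon_+^2e^{-c_0\varepsilon_+|s|},\quad H=\frac1{nb^3}+\varepsilon_+Q.$$

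**Lemma 2.** *Fix $L$. Uniformly over $\kappa\in\mathcal K$ and $|s|\le Ln^{1/3}$:*

*(a) $\Delta_i(s)\lesssim1/b+Q$ and $\Delta_i(s)-\Delta_i(s+e_j)\lesssim H$.*

*(b) There is a constant $\omega_0$ such that, for $\omega\ge\omega_0$,*
$$\Delta_i(s)=\big(1+O(\omega^{-1/4})\big)\Big[\chi_i+n\bar y\,y_i\,e^{-(1+O(\omega^{-1/4}))\,h\cdot s}\Big].$$

*(c) $|(I-T)\Delta(s)|\lesssim|\Delta(s)|^{1/2}+H$.*

*(d) If $\varepsilon>0$ and $|s|\ge n^{1/3}$, then $A(\kappa,s)\ge n\bar y-Cn^{1/3}/b$.*

Part (b) splits the marginal value into a local term and a viral term. Part (c) says that, near the threshold, marginal values are almost proportional to the Perron vector. It remains valid inside the critical window, where (b) does not apply.

*Proof.* Delete the seeds, so that $m_j=n_j-s_j$. Entrywise, $T'=(1+O(n^{-2/3}))T$ and $T'\le(1+C/n)T$. Explore from one agent of type $i$. Her component has no edge to a seed with probability $e^{-s\cdot aZ}$, so

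$$\Delta_i(s)=E_i\big[|Z|e^{-s\cdot aZ}\big].\tag{8}$$

*Tail bounds.* For $1\le k\le n$, dominate $T'$ by the multiple of $T$ with largest eigenvalue $1+\varepsilon_++k^{-1/2}$. Lemma 1 and Markov's inequality for that process give

$$P_i(|Z|\ge k)\lesssim\varepsilon_++k^{-1/2}.\tag{9}$$

For $n^{-1/4}\le\delta\le1/2$, define the viral event

$$\mathcal V_\delta=\{\varepsilon>0\text{ and }|\zeta_j-y_j|\le\delta y_j\text{ for all }j\}.$$

Off this event, $|\zeta-y|+\varepsilon_-\gtrsim\delta(|\varepsilon|+|\zeta|)$. When $|Z|\ge b^{-2}$, the right side is $\gtrsim\delta b\ge n^{-7/12}$. On the other hand, (6) gives

$$|F(\zeta)|\lesssim R/n+n^{-2/3}|\zeta|.\tag{10}$$

Apply Lemma 1(b) and absorb the last term of (10). This shows that $R\gtrsim\delta b|Z|$ on $\mathcal V_\delta^c\cap\{|Z|\ge b^{-2}\}$. For $k\ge\max(1,b^{-2})$, (7) and (9) now give

$$P_i(\mathcal V_\delta^c,\ k\le|Z|<2k)\lesssim\frac{k^3b}{(\delta bk)^6}.$$

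Sum over dyadic scales, and use (9) when $k<b^{-2}$. For all $k\ge1$,

$$P_i(\mathcal V_\delta^c,\ |Z|\ge k)\lesssim\delta^{-6}k^{-1/2}(1+b^2k)^{-5/2}.\tag{11}$$

(a) By (11), $E_i[|Z|^r;\mathcal V_{1/2}^c]\lesssim b^{1-2r}$ for $r=1,2$. On $\mathcal V_{1/2}$ we have $|Z|\asymp n\varepsilon$ and $s\cdot aZ\ge c_0\varepsilon|s|$. By (9), this event has probability $O(\varepsilon)$ if $\omega\ge1$. If $\omega<1$, it has probability $O((n\varepsilon)^{-1/2})$ and contributes $O(b^{1-2r})$. Therefore

$$\Delta_i(s)\lesssim1/b+Q,\qquad n^{-1}E_i\big[|Z|^2e^{-s\cdot aZ}\big]\lesssim H.\tag{12}$$

An extra seed of type $j$ lowers the realized marginal value only if it lies in the explored component. Given $Z$, this has probability at most $Z_j/(m_j-1)$. The second bound in (12) then proves the rest of (a).

(b) Let $k=\lceil\omega/\varepsilon^2\rceil$, so that $|s|\lesssim k$. Up to size $k$, the coupling places $|Z|$ between the processes with mean matrices $(1\pm\tau)T$, where $\tau=Ck/n\asymp|\varepsilon|/\omega^2$. Lemma 1(c), including its second moment bound, gives

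$$P_i(|Z|\ge k)=y_i+O\big(\tau+|\varepsilon|^{-3}k^{-2}\big)=y_i+O(|\varepsilon|/\omega^2),$$

$$E_i\min(|Z|,k)=ky_i+\chi_i+O\big(k\tau+\tau\varepsilon^{-2}+|\varepsilon|^{-3}k^{-1}\big).$$

Subtracting $k$ times the first line from the second gives $E_i[|Z|;|Z|<k]=(1+O(1/\omega))\chi_i$.

On $\mathcal V_\delta$ we have $|Z|\gtrsim\omega^3/\varepsilon^2$, so $|Z|\ge k$ once $\omega_0$ is large. By (11),

$$P_i(\mathcal V_\delta)=y_i+O(\delta^{-6}|\varepsilon|\omega^{-2}),\qquad E_i\big[|Z|;\mathcal V_\delta^c,|Z|\ge k\big]\lesssim\delta^{-6}\omega^{-2}\chi_i.\tag{13}$$

Take $\delta=\omega^{-1/4}$, which is admissible because $\omega\lesssim n^{1/3}$. On $\{|Z|<k\}$ we have $s\cdot aZ\lesssim1/\omega$. On $\mathcal V_\delta$ we have $|Z|=(1+O(\delta))n\bar y$ and $s\cdot aZ=(1+O(\delta))h\cdot s$. Splitting (8) over these two events and the remainder proves (b).

(c) Sum $|\mathcal C|\,\mathcal C_i\,e^{-s\cdot a\mathcal C}$ over the type-count vectors $\mathcal C$ of the components of the unseeded network. Counting first from agents of type $i$ and then from all agents gives

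$$m_i\Delta_i=\sum_jm_jE_j\big[Z_ie^{-s\cdot aZ}\big],\qquad\text{that is,}\qquad\Delta=\sum_jm_jE_j\big[\zeta e^{-s\cdot aZ}\big].$$

Since $(I-T)\zeta=F(\zeta)+O(|\zeta|^2)$, (10) and (12) yield

$$|(I-T)\Delta|\lesssim\sum_jE_j\big[Re^{-s\cdot aZ}\big]+n^{-2/3}|\Delta|+H.$$

The middle term is $O(|\Delta|^{1/2})$ because $|\Delta|\lesssim n$. By Cauchy–Schwarz, each term of the sum is at most $(E_j[R^2/|Z|])^{1/2}\Delta_j^{1/2}$. By Hölder's inequality and (7),

$$E_j[R^2/|Z|]\lesssim\sum_{k=1,2,4,\dots}P_j(k\le|Z|<2k)^{2/3}\lesssim1.$$

The last step uses (11) and the fact that $\mathcal V_{1/2}$ occupies a bounded number of dyadic scales.

(d) If $\omega<\omega_0$, then $n\bar y\lesssim n^{2/3}\lesssim n^{1/3}/b$ and the bound is trivial. Otherwise, (13) with $\delta=1/2$ gives

$$A(\kappa,s)\ge\sum_im_iP_i(\mathcal V_{1/2})(1-e^{-c_0\omega})\ge n\bar y-Cn\varepsilon/\omega^2.$$

Finally, $n\varepsilon/\omega^2=n^{1/3}/\varepsilon$. ∎

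### 3.4 The Value of Many Seeds

**Lemma 3.** *Let $s\ne0$ and $x_i=s_i/n_i$.*

*(a) $A(\kappa,s)\le n\bar y+(1+C|s|^{-1/2})\,ng(x)$.*

*(b) If $\varepsilon\le0$ and $|s|=Jn^{1/3}$ with $J\ge1$, then $A(\kappa,s)\ge(1-CJ^{-3/8})\,ng(x)$.*

*(c) If $\kappa$ is fixed and $x\to x^0\ne0$, then $A(\kappa,s)/n\to\bar y+g(x^0)$.*

*Proof.* Take $m_j=n_j$, so that $T'=(1+O(1/n))T$. Since $ng(x)\gtrsim|s|$, additive errors of order one can be absorbed.

(a) Run the coupling from a uniformly chosen agent of type $i$, and mark the labels that are seeds. She adopts with probability at most $z_i'$, where $z'$ is $z(x)$ computed for $(1+C/n)T$.

For the matrix $T$, the vector $z'$ is a fixed point of $\Psi_{1-(1-x)(1-x')}$, where $x'=1-e^{-(C/n)Tz'}=O(1/n)$. A union bound over two independent sets of marks gives $\bar z'\le\bar y+g(x)+g(x')$. By (5), $g(x')\lesssim|s|^{-1/2}g(x)$.

(b) Explore from the seeds. By (6), $\Psi_x(\zeta)\le\zeta+\eta\mathbf 1$ with $\eta=\min(1,CR/n)$. Let $z''=z(\eta\mathbf 1)$. Then

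$$1-\Psi_x(\zeta+z'')\ge(1-\eta-\zeta)e^{-Tz''}\ge1-z''-\zeta.$$

So the iterates of $\Psi_x$ from $0$ stay below $\zeta+z''$, and $\bar\zeta\ge g(x)-g(\eta\mathbf 1)$.

By (5), $g(\eta\mathbf 1)\lesssim(r+\sqrt r)g(x)$ with $r=R/|s|$. By (6), part (a) and Lemma 1(d), $ER^2\lesssim\sqrt{n|s|}$. Hence $Er^2\lesssim J^{-3/2}$ and $E[r+\sqrt r]\lesssim J^{-3/8}$.

(c) By (6), $\zeta-\Psi_{x^0}(\zeta)\to0$ in probability. The fixed point is unique, so $\zeta\to z(x^0)$ in probability. Bounded convergence finishes the proof. ∎

### 3.5 Proof of Theorem 1

**Mass launches.** If $\lambda<\lambda_c$, some $x$ has $g^G(x)>\lambda g^B(x)$. Lemma 3(c) and bounded convergence give $U(s^*)\ge n\bar y^G+cn$. Lemmas 3(a) and 1(d) give $U(s)\le n\bar y^G+C\sqrt{n|s|}$ for every $s$. Hence $|s^*|\gtrsim n$, which proves part 1.

From now on let $\lambda>\lambda_c$. By (5), $M^G\lesssim M^B$ on $(0,1]$.

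**The cube-root bound.** Let $s^0=\lceil n^{1/3}\rceil e_1$. Lemmas 2(d) and 3(a), with (5), give

$$U(s^0)\ge n\bar y^G-Cn^{1/3}M_n.$$

Suppose $|s|=Jn^{1/3}$, where $J$ exceeds a large constant. Lemma 3, the inequality $g^G\le\lambda_cg^B$, and (5) give

$$U(s)\le n\bar y^G-c\,ng^B(x)\le n\bar y^G-c'\sqrt J\,n^{1/3}M_n.$$

For large $J$ this is worse than $s^0$. So $|s^*|\le Ln^{1/3}$ for some constant $L$.

**The net cost of a seed.** I claim that for any fixed $L$ there is $\delta>0$ such that, for all sufficiently large constants $K$, all types $j$ and all $|s|\le Ln^{1/3}$,

$$\lambda\Delta_j^B(s)-(1+\delta)\int_{\varepsilon\ge Kn^{-1/3}}\chi_j\,d\pi^G\gtrsim M_n.\tag{14}$$

Choose $\delta\in(0,1)$ with $\lambda(1-\delta)^2>\lambda_c(1+\delta)$. Let $k=\lceil Jn^{1/3}\rceil$ and $x=(k/n_j)e_j$. Lemma 3(a) and (5) give $A^B(s)\lesssim\sqrt{L/J}\,ng^B(x)$ when $J\ge L$. Marginal values are nonincreasing and adoption is monotone in the seed set. So, for a large fixed $J$, Lemma 3(b) yields

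$$k\Delta_j^B(s)\ge A^B(s+ke_j)-A^B(s)\ge A^B(ke_j)-A^B(s)\ge(1-\delta)\,ng^B(x).$$

If $K^2$ is large compared with $J$, the expansion in Lemma 1(d) gives

$$(1-\delta)\,k\int_{\varepsilon\ge Kn^{-1/3}}\chi_j\,d\pi^G\le ng^G(x)\le\lambda_c\,ng^B(x).$$

Since $ng^B(x)/k\asymp M_n$, the two displays prove (14).

**First-order conditions.** Let $D_i(s)=\Delta_i^G(s)-\lambda\Delta_i^B(s)$. Optimality requires

$$D_i(s^*)\le0\ \text{ for all }i,\qquad D_j(s^*-e_j)\ge0\ \text{ whenever }s_j^*>0.\tag{15}$$

Fix $K\ge\omega_0$ so large that (14) holds and Lemma 2(b) gives $\Delta_j\le(1+\delta)\chi_j+CQ$ for $\varepsilon\ge Kn^{-1/3}$. Write $\sigma=|s^*|$. The first condition in (15), with Lemma 2(a) and (b), gives

$$n\int_{\varepsilon\ge Kn^{-1/3}}\varepsilon^2e^{-C\varepsilon\sigma}\,d\pi^G\lesssim M_n.\tag{16}$$

In particular $s^*\ne0$. The second condition, with Lemma 2(a) and (14), gives

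$$M_n\lesssim n\int\varepsilon^2e^{-c_0\varepsilon\sigma}\,d\pi^G+n^{1/3}\pi^G(\varepsilon<Kn^{-1/3}).\tag{17}$$

Suppose $\pi^G(\varepsilon\le\eta)>0$. Then (16) gives $ne^{-C\eta\sigma}\le C_\eta n^{1/3}$, so

$$\liminf_{n\to\infty}\frac{\sigma}{\log n}\ge\frac2{3C\eta}.$$

Thus $\sigma\gtrsim\log n$ always, and $\sigma/\log n\to\infty$ if $\eta$ can be taken arbitrarily small. If instead $\varepsilon\ge\eta>0$ almost surely under $\pi^G$, then (17) gives $1\lesssim ne^{-c_0\eta\sigma}$, so $\sigma\lesssim\log n$. This proves part 2.

**Power laws.** Under the hypothesis of part 3, a dyadic decomposition gives, for each fixed $r\ge0$ and $c>0$,

$$\int\varepsilon^re^{-c\varepsilon\sigma}\,d\pi^G\lesssim\sigma^{-\alpha-r}.\tag{18}$$

The last term of (17) is $O(n^{(1-\alpha)/3})$, which is $O(n\sigma^{-\alpha-2})$ because $\sigma\le Ln^{1/3}$. So $M_n\lesssim n\sigma^{-\alpha-2}$.

Conversely, restrict (16) to $KL/\sigma\le\varepsilon\le K'/\sigma$. For a large constant $K'$ this range has probability $\gtrsim\sigma^{-\alpha}$. So $n\sigma^{-\alpha-2}\lesssim M_n$, which proves part 3. ∎

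### 3.6 Proof of Theorem 2

**Part 1.** The hypotheses give $\ell^{\alpha-1}\lesssim M^G(\ell)\lesssim M^B(\ell)\lesssim\log(2/\ell)$. Hence $\alpha\ge1$ and $M_n\lesssim\log n$. For each fixed $K$ and $X\in\{G,B\}$,

$$n^{1/3}\pi^X(|\varepsilon|\le Kn^{-1/3})=o(M_n).\tag{19}$$

Indeed, the left side is bounded, which suffices if $M_n\to\infty$. Otherwise $1/|\varepsilon|$ is integrable under both priors, and the left side tends to zero.

Let $\sigma_n=(n/M_n)^{1/(\alpha+2)}$. By (19) with $X=G$, $\sigma_n=o(n^{1/3})$. Consider any sequence of seed vectors with $|s|\asymp\sigma_n$. By Theorem 1, this covers $s^*$ and its neighbors.

*Step 1: marginal utility to leading order.* As $\varepsilon\downarrow0$, the kernel tends to $\kappa_0$. By Lemma 1(a) and $h=Ty$, any limit point $u$ of $y/\varepsilon$ is a positive solution of $T_0u=u$.

If $v$ is the right Perron vector of $T$, then $(\mu_iv_i)_i$ is a left one. Therefore

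$$\sum_i\mu_iv_i(h_i-y_i)=\varepsilon\sum_i\mu_iv_iy_i.$$

Dividing by $\varepsilon^2$ and passing to the limit gives $\sum_i\mu_iu_i^3=2\sum_i\mu_iu_i^2$. Hence $y/\varepsilon\to w$ and $h/\varepsilon\to w$.

Substitute $t=\varepsilon\,(w\cdot s)$. The law of $t$ under $\pi^G$, multiplied by $(w\cdot s)^\alpha$, has a distribution function that converges to $pt^\alpha$ and is bounded by $Ct^\alpha$. So for fixed $K,\theta>0$,

$$(w\cdot s)^{\alpha+2}\int_{\varepsilon\ge Kn^{-1/3}}\bar y\,y_ie^{-\theta h\cdot s}\,d\pi^G\ \longrightarrow\ \bar ww_i\,p\alpha\int_0^\infty t^{\alpha+1}e^{-\theta t}\,dt.$$

Here the lower limit for $t$ tends to zero, and the rescaled integrand is bounded by $Ct^2e^{-ct}$.

By (19), Lemma 1(c) and Lemma 2(a), states with $|\varepsilon|<Kn^{-1/3}$ contribute $o(M_n)$ to both $D_i$ and $\gamma_{n,i}$. Apply Lemma 2(b) to the other states, let $n\to\infty$, and then let $K\to\infty$. This gives

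$$D_i(s)=w_i\,\frac{\alpha\Gamma(\alpha+2)\,p\,\bar w\,n}{(w\cdot s)^{\alpha+2}}-\gamma_{n,i}+o(M_n).\tag{20}$$

The same approximations in (14) show that $\gamma_{n,i}\gtrsim M_n$. Lemma 1(c) gives $\gamma_{n,i}\lesssim M_n$.

*Step 2: comparing types.* When $M_n\to\infty$, the error in (20) is too large to distinguish types, so we compare them directly. Fix $i,j$ and let $\mathcal Lu=u_i/w_i-u_j/w_j$. This functional vanishes on $\ker(I-T_0)=\mathbb Rw$. Hence

$$|\mathcal Lu|\lesssim|(I-T_0)u|\lesssim|(I-T)u|+|\varepsilon||u|.$$

By (4), $(I-T)\chi=1-y-y\,(T\chi)=O(1)$, so $\mathcal L\chi$ is bounded. Neither prior has mass at $\varepsilon=0$. The limits $I_i$ therefore exist, and

$$I_i-I_j=\lambda(\mathcal L\chi)^B-(\mathcal L\chi)^G.$$

By Lemma 2(a) and (c),

$$|\mathcal L\Delta(s)|\lesssim|\varepsilon|^{-1/2}+Q^{1/2}+\varepsilon_+Q.$$

The first term is integrable under both priors. The other two vanish in bad states, and (18) gives

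$$\int Q^{1/2}d\pi^G\lesssim\sqrt{M_n/\sigma_n^\alpha}\to0,\qquad\int\varepsilon Q\,d\pi^G\lesssim M_n/\sigma_n\to0.$$

For each fixed state with $\varepsilon\ne0$, Lemma 2(b) gives $\Delta(s)\to\chi$, because $\sigma_n$ grows polynomially. Dominated convergence, up to the two terms whose integrals vanish, now yields

$$\frac{D_i(s)}{w_i}-\frac{D_j(s)}{w_j}\longrightarrow I_j-I_i.\tag{21}$$

*Step 3: the optimum.* The term $1/(nb^3)$ is at most one and tends to zero whenever $\varepsilon\ne0$. Together with Step 2, this gives $H^G+H^B\to0$. By Lemma 2(a), adding one seed changes each $D_i$ by $o(1)$.

Suppose that some optimum uses type $j$ for infinitely many $n$. Along that subsequence, (15) gives $D_j(s^*)\to0$ and $D_i(s^*)\le0$ for all $i$. By (21), $I_j\le I_i$ for all $i$. So, for large $n$, every optimum uses only minimizing types.

Finally, substitute $D_j(s^*)\to0$ in (20). Since $\gamma_{n,j}/w_j=\min_i\gamma_{n,i}/w_i+o(1)\asymp M_n$, this gives the formula for $w\cdot s^*$.

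**Part 2.** Take $x=te_i$ with $t\downarrow0$ in Lemma 1(d). This gives $\chi_i^G\le\lambda_c\chi_i^B$, so $\gamma_i>0$.

Write $V(s)=n\int\bar ye^{-h\cdot s}\,d\pi^G$. Since $y_i=1-e^{-h_i}$, Lemma 2(b) shows that, uniformly over $|s|=O(\log n)$,

$$D_i(s)=\big(1+O(n^{-1/13})\big)\big(V(s)-V(s+e_i)\big)-\gamma_i+O(n^{-1/13}).$$

Let $s^1=\lceil J\log n\rceil\mathbf 1$, with $J$ a constant so large that $V(s^1)=o(1)$. Summing along an increasing path from any $s\le s^1$ to $s^1$ gives

$$U(s)=U(s^1)+\gamma\cdot s^1-\Phi_n(s)+O\big(n^{-1/13}V(s)\big)+o(1).\tag{22}$$

By Theorem 1 and $\gamma>0$, we may take $J$ so large that all optima and all minimizers of $\Phi_n$ lie below $s^1$. Comparison with $s^1$ shows that each of them has $V=O(\log n)$. The error in (22) is then $o(1)$ at these points, so $\Phi_n(s^*)=\min\Phi_n+o(1)$.

Suppose $s^*/\log n\to u$ along a subsequence. By Lemma 1(b), $h$ is continuous on good states. If $h(\kappa)\cdot u<1$ at some point of $\operatorname{supp}\pi^G$, then $V(s^*)\ge n^c$, a contradiction. So $u$ is feasible in (2). For any feasible $u'$, the vector $\lceil u'\log n\rceil$ has $V\le1$. Comparing values of $\Phi_n$ gives $\gamma\cdot u\le\gamma\cdot u'$.

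If $\pi^G$ is a point mass, round as in Gao (2025): replace $s^*$ by $\lceil h\cdot s^*/h_j\rceil e_j$. This does not increase $V$, and it raises $\gamma\cdot s$ by at most $\gamma_j$. Equation (22), with a larger $J$ if needed, bounds the loss by $\gamma_j+o(1)$. ∎

## 4 Discussion

The order of magnitude of a contained launch is set by the weakest products that could still succeed and the strongest that would still fail. Two founders can agree on the probability of success and on the expected audience, yet optimally choose launches of different orders, because only one of them thinks a marginal success is possible.

These results also separate two reasons to launch in a niche. With one good state, some type buys the chance of a viral outcome most cheaply. That argument can fail once a second good state favors another type. Under the hypotheses of Theorem 2, part 1, concentration returns for a different reason. The viral outcomes still at stake for the last seed all lie near one critical kernel, so types become nearly perfect substitutes at exchange rates given by $w$.

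Several questions remain. I do not treat $\lambda=\lambda_c$, or reducible kernels, which may have several giant components. When the optimum has order $n^{1/3}$, I determine only its order. I expect its constant to depend on the critical-window limit of Martin-Löf (1998). I have also kept the assumption that adoption is beneficial exactly when the product is supercritical. Finally, a designer who seeds in waves could learn about $\varepsilon$ from early cascades, and it would be interesting to know how much that shrinks the launch.
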